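# The Price of a Scalar Step-Size in Recursive Identification of Binary-Valued Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close the projection-free algorithm of Ke, Wang, Zhao and Zhang for binary-valued systems can come to the Cramér–Rao (CR) lower bound when its scalar step-size may be any function of the past. The inputs are deterministic, bounded and uniformly persistently exciting. The noise is i.i.d. with a known bounded, positive and locally Lipschitz density. Performance is measured by the excess of the mean square error over the CR bound, averaged over a smooth density of the parameter. Under a non-alignment condition on the inputs, every step-size rule leaves an excess of order at least $k^{-4/3}$ on average over the times $k,\dots,3k$. Steps bounded by $k^{-\alpha}$, $0\le\alpha<1$, leave at least $k^{-(4-\alpha)/3}$. A randomized rule, which uses an auxiliary estimator and known input bounds but no bound on the parameter, attains these orders up to a logarithmic factor, and up to a constant for periodic inputs. If the almost sure rate $O(\sqrt{\ln\ln k/k})$ is to be kept, the lower bound rises to $k^{-1}(\ln\ln k)^{-1/3}$ along a subsequence. This order is attained up to a power of $\ln\ln\ln k$.

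## I. Introduction

Switching sensors and one-bit channels report only whether a signal lies below a threshold. Each observation carries little information, so it matters how much of that information a recursive algorithm wastes. The usual benchmark is the CR lower bound.

For periodic inputs, empirical measure methods attain this bound asymptotically [2], [3]. For non-periodic inputs, [4] gives a recursive projection algorithm, which needs a known compact set containing the parameter. Ke, Wang, Zhao and Zhang [1] remove the projection. With the step-size $\beta/k$ and $\beta$ large enough, they obtain the almost sure rate $O(\sqrt{\ln\ln k/k})$ and the mean square rate $O(1/k)$. They ask how the step-size should be designed to give the best rates automatically, and to reach the CR bound.

Later work uses matrix gains. The algorithm of [5] is asymptotically efficient given a prior set and a condition on the noise density. For Gaussian noise, Li, Shao, Zhang and Zhao [6] remove both restrictions with a two-step recursion. Its mean square distance from the normalized score is $O(k^{-2}\ln^2k)$. They also obtain the mean square rate $O(1/k)$ with an adaptive scalar step-size.

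The published negative results that we know for scalar step-sizes concern schedules fixed in advance. The limiting covariance under $\beta/k$ is in general not optimal [7], which is a reason for averaging [8]. For least squares, [9] gives an instance on which every fixed schedule of stable steps misses the optimal risk by nearly the condition number infinitely often. These results do not cover a step-size that reacts to the data.

This paper keeps the recursion of [1] and allows an arbitrary scalar step-size that depends on the past. Write $\mathcal E_k$ for the excess over the CR bound, averaged over a smooth density of the parameter. The contributions are as follows.

i) Under a non-alignment condition, the average of $\mathcal E_j$ over $k\le j\le 3k$ is at least of order $k^{-4/3}$ for every rule, whatever the sign and size of its steps. It is at least of order $k^{-4/3}h^{-1/3}$ if the steps are bounded by $h\in[1/k,1]$. A matrix gain achieves $k^{-2}$ up to a logarithmic factor.

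ii) Under the same condition, the two goals in [1] compete. A rule that keeps the almost sure rate $O(\sqrt{\ln\ln k/k})$ has $\mathcal E_k\ge ck^{-1}(\ln\ln k)^{-1/3}$ infinitely often.

iii) The exponents are sharp. Given the input bounds, a randomized rule with nonnegative steps attains the bounds in i) for $h=k^{-\alpha}$, $0\le\alpha<1$. It loses a power of $\ln k$ in general, and only a constant for periodic inputs. Another choice of its parameters keeps the almost sure rate and attains the bound in ii) up to a power of $\ln\ln\ln k$.

Section II formulates the problem, and Section III constructs the step-size. Section IV proves the lower and upper bounds. Section V gives an example, and Section VI concludes.

### Notation

$|\cdot|$ is the Euclidean or operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. $I_{\{\cdot\}}$ is an indicator. $X\lesssim Y$ means $X=O(Y)$, and $X\asymp Y$ means that this holds in both directions. The letter $c$ denotes positive constants that may change from line to line.

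Estimates are for large times and, apart from almost sure statements, are uniform for $\theta$ in compact sets. Constants may depend on the model, on the density $\pi$ below, and on fixed exponents such as $p$, $A$ and $\alpha$. Standard martingale inequalities and the conditional Borel–Cantelli lemma [14] are used freely.

## II. Problem formulation

Consider the system and the binary observation
$$y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1,$$
where $\theta\in\mathbb R^n$ is unknown and the threshold $C$ is known.

**Assumption 1.** The regressors are deterministic, $|\phi_k|\le M$, and there are $N\ge n$ and $\delta>0$ such that $\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta I_n$ for all $k$.

**Assumption 2.** The noise $\{d_k\}$ is i.i.d. with known distribution $F$. Its density $f$ is bounded, positive and locally Lipschitz continuous.

**Remark 1.** These assumptions hold under the conditions that [1] uses for its refined rates.

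The algorithm of [1] is
$$\hat\theta_k=\hat\theta_{k-1}+\rho_k\phi_k(\hat F_k-s_k),\qquad \hat F_k=F(C-\phi_k^\top\hat\theta_{k-1}),\tag{1}$$
with a fixed initial value. Put $\tilde\theta_k=\hat\theta_k-\theta$. A *step-size rule* makes each $\rho_k\in\mathbb R$ a measurable function of $s_1,\dots,s_{k-1}$ and of a random seed independent of the noise and of $\theta$. The rule may depend on the whole input sequence.

Let $F_k$ and $f_k$ be the values of $F$ and $f$ at $C-\phi_k^\top\theta$. Set $\varepsilon_k=F_k-s_k$ and $\lambda_k=f_k/(F_k(1-F_k))$. The score and the Fisher information are
$$S_k=\sum_{j\le k}\lambda_j\phi_j\varepsilon_j,\qquad J_k=\sum_{j\le k}\lambda_jf_j\phi_j\phi_j^\top .$$
The CR bound is $J_k^{-1}$. The $F_k$ are bounded away from $0$ and $1$, and all eigenvalues of $J_k$ are of order $k$.

An estimator can beat the CR bound at a single parameter value. Therefore, as in the van Trees inequality [10], we fix a compactly supported $C^1$ probability density $\pi$ with $\int|\nabla\pi|^2/\pi<\infty$, and define
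$$\mathcal E_k=\int\left(\mathbb E_\theta|\tilde\theta_k|^2-\operatorname{tr}J_k^{-1}(\theta)\right)\pi(\theta)\,d\theta .$$
Bold $\mathbf E$ and $\mathbf P$ refer to the joint law in which $\theta$ has density $\pi$.

The efficient gain, and its distance from the gains available to (1), are
$$G_k=\lambda_kJ_k^{-1}\phi_k,\qquad \kappa_k=\min_{\rho\in\mathbb R}|G_k-\rho\phi_k|\lesssim 1/k .$$

**Assumption 3** (non-alignment). $\liminf_{k\to\infty}k\sum_{j=k+1}^{2k}\mathbf E\kappa_j^2>0$.

**Remark 2.** Only the lower bounds use Assumption 3. It excludes cases such as $n=1$, where the efficient gain is itself a scalar. For periodic inputs, $J_k/k$ has a limit $\bar J(\theta)$. The assumption then holds if, on a set of positive $\pi$-measure, some nonzero regressor is not an eigenvector of $\bar J(\theta)$. By continuity, it survives uniformly small non-periodic perturbations of such inputs.

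## III. Identification algorithm

This section constructs the rule used for the upper bounds. It assumes that $M$ and $\delta$ are known, and it uses only current and past inputs. For $K$ a power of two, the time interval $(K,2K]$ is called *stage $K$*.

### A. Auxiliary estimates

Let $\check\theta_k$ follow (1) with step-size $(\ln K)^3/K$ in stage $K$. Let $\check F_k$ and $\check f_k$ be the values of $F$ and $f$ at $C-\phi_k^\top\check\theta_{k-1}$, and put $\check\lambda_k=\min\{k,\check f_k/(\check F_k(1-\check F_k))\}$. Starting from $\check J_0=I_n$ and $\bar\theta_0=0$, define
$$\begin{aligned}\check J_k&=\check J_{k-1}+\check\lambda_k\check f_k\phi_k\phi_k^\top,\\ \bar\theta_k&=\bar\theta_{k-1}+\check\lambda_k\check J_k^{-1}\phi_k\left(\check F_k-s_k+\check f_k\phi_k^\top(\check\theta_{k-1}-\bar\theta_{k-1})\right).\end{aligned}\tag{2}$$
This is the two-step scheme of [6] with a different first step. It affects (1) only through $\rho_k$.

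### B. The step-size

There are two choices of a parameter $B=B_K$ and an exponent $\nu$.

- *Design I:* $B=K^{1-\alpha}/2$ and $\nu=(1-\alpha)/10$, where $0\le\alpha<1$.
- *Design II:* $B=\ln\ln K/(\ln\ln\ln K)^{16}$ and $\nu=1/10$.

In stage $K$, set
$$h=B/K,\quad \ell=\lceil\log_2B\rceil,\quad r=\ell^8\sqrt h,\quad \eta=\ell^{-13},\quad m=\lceil\ell^{10}/h\rceil,\quad T=m\ell^{13n}.$$
Let $L$ be the largest power of two not exceeding $KB^{-1/3}$, and put $a=K^{-1/2}B^{-1/6}$. Then
$$a\asymp\frac{\sqrt L}{K}\asymp\frac1{L\sqrt h},\qquad a=B^{-2/3}\sqrt h\ge K^{-2/3}.\tag{3}$$
For all large $K$ we have $B_K\le B_{2K}\le2B_K$ and $4\ell^2T\le L$, and in Design I also $K^\nu\le B$. Take $\rho_k=0$ before the stage from which these inequalities always hold.

Split each stage into *blocks* $(t,t+L]$. Within a block, write $D_j=\hat\theta_j-\bar\theta_t$ for $t\le j\le t+L$. The block is *near* if $|D_t|\le\sqrt h$, and *far* otherwise.

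**Far blocks.** Use $\rho_j=\beta_K/K$, where
$$\beta_K=\min\left\{K^\nu,\ \frac{4(2+|\hat\theta_K-\check\theta_K|)}{\delta\,\underline f(|\check\theta_K|+1)}\right\},\qquad \underline f(x)=\min_{|z-C|\le M(x+1)}f(z).$$
This is a capped version of the plug-in coefficient in [1, Remark 14]; see also [6].

**Near blocks.** Wait $U$ steps, with $U$ uniform on $\{0,\dots,L/2-1\}$. Then run $\ell^2$ *rounds* of $2T$ steps each. A round proceeds as follows, all draws being independent.

1. Draw $j_*$ uniformly from the first $T$ times of the round. Call a time $j$ *eligible* if $|\phi_j|\ge\sqrt\delta/2$, and then put $e_j=\phi_j/|\phi_j|$.
2. If $j_*$ is not eligible, the round is idle. Otherwise let $e=e_{j_*}$. The *active* times are the first $m$ eligible times $j\ge j_*$ of the round with $|e_j-e|\le\eta$, or all such times if there are fewer.
3. At an active time, use
$$\rho_j=\min\left\{h,\ \frac{|e^\top D_{j-1}|}{2|\phi_j|}\right\}.$$

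All other steps of a near block are zero. Once $|D_j|>r$, all its remaining steps are zero too.

**Remark 3.** A round approximately projects $D$ orthogonally to a randomly sampled regressor, as in the randomized Kaczmarz method [11]. The projection is carried out by noise proportional to $|e^\top D|$, which is the stabilization effect of [12].

The following heuristic explains the exponent. A correction of size $a$ has to be won in a nearly fair game. With probability about $a/\sqrt h$, the error first grows to $\sqrt h$, and the drift then needs about $1/h$ steps to remove it. One correction in every $L$ steps thus gives an excess of about $a^2+a/(L\sqrt h)$, with $a\approx\sqrt L/k$. The minimum over $L$ has order $k^{-4/3}h^{-1/3}$. A similar balance arises with proportional transaction costs [13].

## IV. Convergence

### A. An auxiliary stochastic process

The analysis in [1] subtracts an average of the observation errors from $\tilde\theta_k$. We use the same device with Fisher weights:
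$$w_k=J_k^{-1}S_k,\qquad \psi_k=\tilde\theta_k-w_k .$$
Then $\mathbb E w_kw_k^\top=J_k^{-1}$ and $w_k=w_{k-1}+G_k(\varepsilon_k-f_k\phi_k^\top w_{k-1})$. Burkholder's inequality gives, for each $p\ge2$,
$$\|w_k\|_p\lesssim k^{-1/2},\qquad \|w_k-w_t\|_p\lesssim\sqrt{k-t}/k\quad(t\le k\le2t).\tag{4}$$
Azuma's maximal inequality on each stage and the Borel–Cantelli lemma give $w_k=O(\sqrt{\ln\ln k/k})$ a.s.

**Lemma 1.** Under Assumptions 1 and 2, every estimate computed from $s_1,\dots,s_k$ and an independent seed satisfies
$$\tfrac12\mathbf E|\psi_k|^2-O(k^{-2})\le\mathcal E_k\le\tfrac32\mathbf E|\psi_k|^2+O(k^{-2}),$$
with constants independent of the estimate.

*Proof.* We may assume $\mathbf E|\psi_k|^2<\infty$, since otherwise $\mathcal E_k=\infty$ too. There are finitely many observation strings, so the bias $b(\theta)=\mathbb E_\theta\tilde\theta_k=\mathbb E_\theta\psi_k$ is $C^1$. Its Jacobian is $\mathbb E_\theta[\hat\theta_kS_k^\top]-I_n=\mathbb E_\theta[\psi_kS_k^\top]$. Hence
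$$\mathcal E_k-\mathbf E|\psi_k|^2=2\mathbf E\psi_k^\top w_k=2\sum_{i,l}\int(J_k^{-1})_{il}\,\partial_lb_i\,\pi\,d\theta .$$
On the support of $\pi$, both $J_k^{-1}$ and its Lipschitz constant are $O(1/k)$. Integration by parts and the Cauchy–Schwarz inequality bound the right side in absolute value by
$$O(k^{-1})\int|b|(\pi+|\nabla\pi|)\,d\theta\lesssim k^{-1}(\mathbf E|\psi_k|^2)^{1/2}.$$
Young's inequality completes the proof. ∎

**Lemma 2.** Under Assumptions 1 and 2, for each $p\ge2$,
$$\|\check\theta_k-\theta\|_p\lesssim k^{-1/2}\ln^6k,\qquad\|\bar\theta_k-\theta-w_k\|_p\lesssim k^{-1}\ln^{13}k .$$

The proof is in the Appendix. By Lemma 1, the matrix-gain estimate (2) has excess $O(k^{-2}\ln^{26}k)$.

### B. Lower bound on the mean square error

Consider an arbitrary rule. Let $\mathcal G_j$ be generated by $\theta$, the seed and $s_1,\dots,s_j$. Put
$$v_j=\rho_j\phi_j-G_j,\qquad \xi_j=|\psi_{j-1}|+|v_j|,\qquad z_j=\xi_j+|w_{j-1}| .$$
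These are $\mathcal G_{j-1}$-measurable, and $|v_j|\ge\kappa_j$. By (1),
$$\psi_j=\psi_{j-1}+v_j\varepsilon_j+b_j,\qquad |b_j|\lesssim|v_j|\min\{1,z_j\}+z_j/j,\tag{5}$$
where $b_j=\rho_j\phi_j(\hat F_j-F_j)+G_jf_j\phi_j^\top w_{j-1}$.

Given $\mathcal G_{j-1}$, the two possible values of $\psi_j$ differ by $v_j$, and each has probability at least $c$. Therefore
$$\mathbf P\{|\psi_j|\ge|v_j|/2\mid\mathcal G_{j-1}\}\ge c.\tag{6}$$

**Lemma 3.** Under Assumptions 1–3, there is $c_1>0$ with the following property. Let $k$ be large and $k^{-1/2}\le R\le1$. Let $\tau$ be a random time, possibly infinite, with $\{\tau>j\}\in\mathcal G_{j-1}$ and $\mathbf P\{\tau\le3k\}\le c_1$. Assume that

i) $|v_j|\min\{1,z_j\}\lesssim R^2z_j$ on $\{\tau>j,\ \xi_j>R\}$, for $k<j\le3k$;

ii) $\mathbf E\big[|\psi_{\tau-1}|I_{\{k+1<\tau\le3k\}}\big]\lesssim(R/k)^{1/3}$.

Then $\frac1k\sum_{j=k}^{3k}\mathcal E_j\gtrsim k^{-4/3}R^{-2/3}$. The constant depends on the rule only through the constants in i) and ii).

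*Proof.* Let $\sigma^2=\frac1k\sum_{j=k}^{3k}\mathbf E|\psi_j|^2$ and $X=R\sigma^3k^2$. By Lemma 1, it suffices to prove $X\gtrsim1$. This is clear if $\sigma>k^{-1/2}$, so assume $\sigma\le k^{-1/2}\le R$. By (6) and Assumption 3, $\sigma>0$.

Choose $k'\in[2k,3k]$ with $\mathbf E|\psi_{k'}|^2\le\sigma^2$, and write
$$\langle Y_j\rangle=\frac1k\sum_{j=k+1}^{k'}\mathbf E\big[Y_jI_{\{\tau>j\}}\big].$$
By (4) and (6), $\langle\xi_j^2\rangle\lesssim\sigma^2$, $\langle|w_{j-1}|^4\rangle\lesssim k^{-2}$ and $\langle z_j\rangle\lesssim k^{-1/2}$.

Define a convex function with curvature on the two scales $\sigma$ and $R$:
$$g(s)=\frac{\sigma}{(\sigma+s)^2}+\frac R{(R+s)^2},\qquad V(x)=\int_0^{|x|}\!\int_0^{s'}g(s)\,ds\,ds' .$$
The function $g$ decreases and has integral $2$. Hence $V$ is $C^2$ and $2$-Lipschitz, $0\le V(x)\le2|x|$, and $\nabla^2V(x)\ge g(|x|)I_n$. Taylor's formula and (5) give
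$$\mathbf E[V(\psi_j)\mid\mathcal G_{j-1}]-V(\psi_{j-1})\ge c\,g(\xi_j)|v_j|^2-2|b_j| .$$
Multiply by $I_{\{\tau>j\}}$ and sum. The increments of $V$ telescope to at most $2|\psi_{k'}|+2|\psi_{\tau-1}|I_{\{k+1<\tau\le3k\}}$. With $Q=\langle g(\xi_j)|v_j|^2\rangle<\infty$, we obtain
$$Q\lesssim\langle|v_j|\min\{1,z_j\}\rangle+k^{-3/2}+R^{1/3}k^{-4/3}.\tag{7}$$

We next bound the first term on the right. Put $H=R\sigma^2+\sqrt{R\sigma}/k$. For $s\le R$, we have $1/g(s)\le4R$. The arithmetic–geometric mean inequality also gives $1/g(s)\le(\sigma+s)\sqrt{R/\sigma}$. Thus
$$\left\langle \frac{z_j^2}{g(\xi_j)}I_{\{\xi_j\le R\}}\right\rangle\lesssim R\langle\xi_j^2\rangle+\sqrt{R/\sigma}\,\langle|w_{j-1}|^2(\sigma+\xi_j)\rangle\lesssim H .$$
By the Cauchy–Schwarz inequality, the event $\{\xi_j\le R\}$ contributes $O(\sqrt{QH})$ to (7).

On $\{\xi_j>R\}$,
$$R^2z_j\le R^2\xi_j+R^3+R|w_{j-1}|^2\le2R\xi_j^2+\xi_j|w_{j-1}|^2 .$$
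By i), this event contributes $O(R\sigma^2+\sigma/k)=O(H)$. Consequently,
$$Q\lesssim H+k^{-3/2}+R^{1/3}k^{-4/3}.\tag{8}$$

Finally, we bound $Q$ from below. Since $\kappa_j\lesssim1/k$, Assumption 3 gives $\langle\kappa_j^2\rangle\gtrsim k^{-2}$ if $c_1$ is small. By Markov's inequality, $\langle\kappa_j^2I_{\{\xi_j\le\Lambda\sigma\}}\rangle\gtrsim k^{-2}$ for a large constant $\Lambda$. Therefore
$$Q\gtrsim g(\Lambda\sigma)k^{-2}\gtrsim\frac1{\sigma k^2}.$$
Multiply (8) by $\sigma k^2$ and use $\sigma\sqrt k\le X^{1/3}$. This yields $1\lesssim X+X^{1/2}+X^{1/3}$, so $X\gtrsim1$. ∎

**Theorem 1.** Under Assumptions 1–3, there are $c>0$ and $k_1$ such that, for all $k\ge k_1$ and every step-size rule,
$$\frac1k\sum_{j=k}^{3k}\mathcal E_j\ge c\,k^{-4/3}.$$
If also $|\rho_j|\le h$ for $k<j\le3k$, where $h\in[1/k,1]$ is deterministic, then the right side can be replaced by $c\,k^{-4/3}h^{-1/3}$.

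*Proof.* Apply Lemma 3 with $\tau=\infty$. For the first claim take $R=1$; condition i) holds because $|v_j|\le z_j$. For the second take $R=\sqrt h$; condition i) holds because $|v_j|\lesssim h$. ∎

**Remark 4.** If $k|\rho_k|$ is bounded by a constant, as in [1], then $\limsup k\mathcal E_k>0$, however the steps depend on the data. Without any bound on the steps, the loss is still comparable to discarding about $k^{2/3}$ of the $k$ observations.

### C. Lower bound under the almost sure rate

The next theorem restricts the trajectories and leaves the steps free.

**Theorem 2.** Let Assumptions 1–3 hold. If a step-size rule gives $\tilde\theta_k=O(\sqrt{\ln\ln k/k})$ a.s. for $\pi$-almost every $\theta$, then
$$\limsup_{k\to\infty}\ k(\ln\ln k)^{1/3}\,\mathcal E_k>0 .$$

*Proof.* Write $\epsilon_j=\sqrt{\ln\ln j/j}$. Both $w_j$ and $\psi_j$ are $O(\epsilon_j)$ a.s. For each integer $\Lambda$, (6) and the conditional Borel–Cantelli lemma show the following: almost surely, if $|v_j|>2\Lambda\epsilon_j$ infinitely often, then $|\psi_j|>\Lambda\epsilon_j$ infinitely often. Hence $z_j=O(\epsilon_j)$ a.s.

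We can therefore fix a large $j_1$ and $\Lambda\ge1$ such that
$$\tau=\inf\{j\ge j_1:z_j>\Lambda\epsilon_j\}$$
satisfies $\mathbf P\{\tau<\infty\}\le c_1$. Take $R=\Lambda\epsilon_k$. Condition i) of Lemma 3 is then vacuous.

On $\{k+1<\tau\le3k\}$, (5) gives $|\psi_{\tau-1}|\lesssim z_{\tau-1}\le R$. Condition ii) thus holds whenever
$$\mathbf P\{k<\tau\le3k\}\le(\ln\ln k)^{-1/3}.$$
Along $k=3^i$, the left side is summable and the right side is not. So this inequality holds infinitely often. For those $k$, Lemma 3 gives $\frac1k\sum_{j=k}^{3k}\mathcal E_j\gtrsim k^{-1}(\ln\ln k)^{-1/3}$. ∎

### D. Matching upper bounds

We return to the rule of Section III under Assumptions 1 and 2. In a near block, let $\chi_j=I_{\{\max_{t\le i\le j}|D_i|\le r\}}$, and let $\mathcal I$ be the set of the $2\ell^2T$ times occupied by the rounds. The following two lemmas are proved in the Appendix.

**Lemma 4.** Consider a near block in which
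$$|\bar\theta_t-\theta|\le\ell^{-24}\sqrt h.\tag{9}$$
Conditionally on the history up to time $t$ and on $U$, the following hold.

(a) For each $A$, with probability $1-O(B^{-A})$, we have $\chi_{t+L}=1$ and $|D_{t+L}|\le a$.

(b) $\mathbb E\chi_j|D_j|\lesssim|D_t|+a$ for every $j$ in the block.

(c) If the inputs are periodic, then
$$\mathbb E\sum_{j\in\mathcal I}\chi_j|D_j|^2\lesssim L(|D_t|^2+a^2)+\frac{|D_t|+a}{\sqrt h}.$$

**Lemma 5.** For each $p\ge2$ and $A$, the following hold.

(a) $\|\tilde\theta_k\|_p\lesssim r$ for $K\le k\le2K$.

(b) With probability $1-O(B^{-A})$, every block in $(K/2,2K]$ is near, satisfies (9), and ends with $|D_{t+L}|\le a$, each with the parameters of its own stage.

(c) In Design II, $\tilde\theta_k=O(\sqrt{\ln\ln k/k})$ a.s.

**Theorem 3.** Let Assumptions 1 and 2 hold with $M$ and $\delta$ known, and let $0\le\alpha<1$. Design I satisfies $0\le\rho_k\le k^{-\alpha}$ and
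$$\mathcal E_k\lesssim k^{-(4-\alpha)/3}(\ln k)^{13n+20}.$$
If the inputs are periodic, then $\mathcal E_k\lesssim k^{-(4-\alpha)/3}$. The same bounds hold for $\mathbb E_\theta|\psi_k|^2$, uniformly on compact sets.

*Proof.* The bound on $\rho_k$ holds by construction. The rest of the argument applies to both designs.

Let $k$ lie in the block $(t,t+L]$ of stage $K$, and let the previous block start at $t^-$. Let $\Omega$ be the event that the current block is near, satisfies (9), and has $|\hat\theta_t-\bar\theta_{t^-}|\le2a$. This event is determined at time $t$. By Lemma 5(b), $\mathbb P(\Omega^c)=O(B^{-A})$.

By (3), (4) and Lemma 2,
$$\|\bar\theta_t-\bar\theta_{t^-}\|_2\lesssim a,\qquad\|\psi_k-D_k\|_2=\|\bar\theta_t-\theta-w_k\|_2\lesssim a .$$
In particular, $\|D_tI_\Omega\|_2\lesssim a$.

By Lemma 5(a), $\|\psi_k\|_4\lesssim r=\ell^8B^{2/3}a$. An event of probability $O(B^{-4})$ therefore contributes $O(a^2)$ to $\mathbb E|\psi_k|^2$. So we may discard $\Omega^c$ and the exceptional event in Lemma 4(a). On what remains, $D_k=D_t$ before the rounds, and $|D_k|\le a$ after them. Thus
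$$\mathbb E|\psi_k|^2\lesssim a^2+\mathbb E\big[I_\Omega I_{\{k\in\mathcal I\}}\chi_k|D_k|^2\big].\tag{10}$$

The event $\{k\in\mathcal I\}$ depends only on $U$ and has probability at most $4\ell^2T/L$. Use $\chi_k|D_k|^2\le r\chi_k|D_k|$, Lemma 4(b) and (3). The last term of (10) is then $O(\ell^2Tra/L)=O(\ell^{13n+20}a^2)$, so
$$\mathbb E|\psi_k|^2\lesssim k^{-1}B^{-1/3}\ell^{13n+20}.\tag{11}$$

Suppose now that the inputs have period $N_0$. Given the history up to $t$, the law of the trajectory during the rounds depends on $U$ only through $U\bmod N_0$. Within a residue class, different values of $U$ place $k$ at different positions in the rounds. Averaging over $U$ and applying Lemma 4(c) bounds the last term of (10) by
$$\frac{O(N_0)}L\left(La^2+\frac a{\sqrt h}\right)\lesssim a^2 .$$
In Design I, $a^2\asymp k^{-(4-\alpha)/3}$. Lemma 1 completes the proof. ∎

**Theorem 4.** Let Assumptions 1 and 2 hold with $M$ and $\delta$ known. For every $\theta\in\mathbb R^n$, Design II gives
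$$\tilde\theta_k=O\left(\sqrt{\ln\ln k/k}\right)\ \text{a.s.},\qquad \mathbb E_\theta\tilde\theta_k\tilde\theta_k^\top=J_k^{-1}+o(1/k).$$
Moreover, $\mathcal E_k\lesssim k^{-1}(\ln\ln k)^{-1/3}(\ln\ln\ln k)^{13n+26}$.

*Proof.* The first claim is Lemma 5(c). By (11), $\|\psi_k\|_2=o(k^{-1/2})$, which gives the second. The third follows from (11) and Lemma 1. ∎

**Remark 5.** Theorem 4 meets both goals of [1] with one scalar step-size, and Theorem 2 shows that its slow approach to the CR bound is essentially unavoidable. The construction serves to prove sharpness. It runs (2) internally, so it saves no computation, and its guarantees apply only at very large $k$.

## V. Example

Take $y_k=\theta_1u_k+\theta_2u_{k-1}+d_k$ with standard Gaussian noise and the input $1,2,1,2,\dots$. The regressors alternate between $\phi=(1,2)^\top$ and $\phi'=(2,1)^\top$. Assumption 1 holds with $M=\sqrt5$, $N=2$ and $\delta=1/2$.

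For every $\theta$, we have $\bar J=q_1\phi\phi^\top+q_2\phi'\phi'^\top$ with $q_1,q_2>0$. Hence $\bar J\phi=5q_1\phi+4q_2\phi'$ is not parallel to $\phi$, and Assumption 3 holds for every $\pi$. In the senses of Theorems 1–4, the best orders of $\mathcal E_k$ are as follows.

| Restriction on the scalar step-size | Best order of $\mathcal E_k$ |
|---|---|
| None | $k^{-4/3}$ |
| Magnitude at most $k^{-\alpha}$, $0\le\alpha<1$ | $k^{-(4-\alpha)/3}$ |
| Almost sure rate $O(\sqrt{\ln\ln k/k})$ | $k^{-1}(\ln\ln k)^{-1/3+o(1)}$ |

On the same system, the matrix gain (2) has $\mathcal E_k=O(k^{-2+o(1)})$.

## VI. Conclusion

For non-aligned, uniformly persistently exciting deterministic inputs, this paper has found the exponent of the smallest averaged excess over the CR bound that recursion (1) can achieve. The excess is $k^{-4/3+o(1)}$ in general and has exact order $k^{-4/3}$ for periodic inputs. Keeping the almost sure rate of [1] raises it to $k^{-1}(\ln\ln k)^{-1/3+o(1)}$.

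Three questions remain. Are logarithmic factors necessary for some non-periodic inputs? Can the power of $\ln\ln\ln k$ in Theorem 4 be removed? And what is the price when the regressors are generated by feedback? The sampling step of Section III relies on inputs that do not react to the estimate.

## Appendix: Lemmas and proofs

For $x\in\mathbb R^n$, integration of $f$ gives
$$F(C-\phi_j^\top(\theta+x))-F_j=-\bar f\,\phi_j^\top x,\qquad \frac{\underline f(|\theta|)}{1+|\phi_j^\top x|/M}\le\bar f\le\sup f.\tag{A.1}$$
Define
$$W_K=\frac1K\max_{K\le j\le2K}\Big|\sum_{i=K+1}^j\phi_i\varepsilon_i\Big| .$$
By Azuma's inequality, $\sqrt KW_K$ has uniformly sub-Gaussian tails. Hence $\|W_K\|_p\lesssim K^{-1/2}$, and $W_K=O(\sqrt{\ln\ln K/K})$ a.s. along powers of two.

The next lemma adapts the averaging device of [1].

**Lemma A.1.** Let $K$ be large, $0<\beta\le K^{1/10}$ and $K\le t\le k\le2K$. On any trajectory of (1) with $\rho_j=\beta/K$ for $t<j\le k$,
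$$|\tilde\theta_k|\le|\tilde\theta_t|+O((1+\beta^2)W_K).$$
If $t=K$ and $k=2K$, the first term can be multiplied by
$$\exp\left(-\frac{\beta\delta\underline f(|\theta|)}{4(1+|\tilde\theta_K|)}\right).$$

*Proof.* Let $\Gamma_j(x)=x+\frac\beta K\phi_j\big(F(C-\phi_j^\top(\theta+x))-F_j\big)$. For large $K$, this map is nonexpansive and fixes $0$. Also $\Gamma_j-\mathrm{id}$ is $O(\beta/K)$-Lipschitz.

The process $\zeta_j=\tilde\theta_j-\frac\beta K\sum_{i=t+1}^j\phi_i\varepsilon_i$ is within $2\beta W_K$ of $\tilde\theta_j$. It therefore satisfies $\zeta_j=\Gamma_j(\zeta_{j-1})+O(\beta^2W_K/K)$. So $\tilde\theta_k$ is within $O((1+\beta^2)W_K)$ of $x_k$, where $x_t=\tilde\theta_t$ and $x_j=\Gamma_j(x_{j-1})$.

By (A.1), $|x_j|$ does not increase, and
$$|x_j|^2\le|x_{j-1}|^2-\frac{\beta\underline f(|\theta|)}{K(1+|x_t|)}(\phi_j^\top x_{j-1})^2 .$$
Over $N$ steps, $x_j$ moves by $O(\beta|x_j|/K)$. Assumption 1 thus gives $\sum_{i=j+1}^{j+N}(\phi_i^\top x_{i-1})^2\ge(1-o(1))N\delta|x_j|^2$. Multiplying the resulting contraction factors over the stage proves the second claim. ∎

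### Proof of Lemma 2

Apply Lemma A.1 with $\beta=\ln^3K$. Its first claim gives
$$\sup_k|\check\theta_k-\theta|\lesssim1+\sum_KW_K\ln^6K,$$
and the right side has sub-Gaussian tails. It exceeds $\ln k$ with probability smaller than every power of $1/k$. Off that event, the contraction factor of the stage preceding the one that contains $k$ is at most $e^{-c\ln^2k}$. This proves the first bound.

It follows that $\mathbb P\{|\check\theta_j-\theta|>1\}=O(j^{-A})$ for every $A$. Local Lipschitz continuity and $\check\lambda_j\le j$ then give
$$\|\check\lambda_j-\lambda_j\|_p+\|\check f_j-f_j\|_p\lesssim j^{-1/2}\ln^6j,\qquad\|\check J_k-J_k\|_p\lesssim k^{1/2}\ln^6k .$$
Since $\check J_k\ge I_n$ and $p$ is arbitrary, $\|\check J_k^{-1}\|_p\lesssim1/k$.

Put $o_j=\check F_j-F_j+\check f_j\phi_j^\top(\check\theta_{j-1}-\theta)$. By Assumption 2, $|o_j|\lesssim|\check\theta_{j-1}-\theta|^2$. Summing (2) yields
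$$\check J_k(\bar\theta_k-\theta-w_k)=-\theta+\sum_{j\le k}(\check\lambda_j-\lambda_j)\phi_j\varepsilon_j+\sum_{j\le k}\check\lambda_j\phi_jo_j-(\check J_k-J_k)w_k .$$
The first sum is a martingale. By the inequalities of Burkholder and Hölder, each term is $O(\ln^{13}k)$ in every $L^p$. Multiplication by $\check J_k^{-1}$ proves the second bound. ∎

### Proof of Lemma 4

Fix $A\ge1$ and put $\varpi=B^{-A}\sqrt h$. Once the random draws are given, the active times are deterministic.

*Step 1: confinement.* Let $\varrho=Mh\ell\sqrt m\lesssim\ell^6\sqrt h$ and $Y(x)=\sqrt{\varrho^2+|x|^2}$. Concavity of the square root gives
$$Y(x+x')\le Y(x)+\frac{2x^\top x'+|x'|^2}{2Y(x)}.$$
We have $\rho_j\ge0$ and $\phi_j^\top\tilde\theta_{j-1}(\hat F_j-F_j)\le0$. Hence $Y(\tilde\theta_j)$ is at most $Y(\tilde\theta_t)+\varrho/2$ plus a martingale. This martingale has at most $m\ell^2$ nonzero increments, each bounded by $Mh$.

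By Azuma's inequality, with probability at least $1-e^{-\ell^2/2}$, all $j$ in the block satisfy $|\tilde\theta_j|\le|\tilde\theta_t|+3\ell\varrho$. Then $|D_j|\lesssim\ell^7\sqrt h$, so $\chi_{t+L}=1$.

*Step 2: the component along $e$.* Consider a non-idle round $(j_0,j_1]$ with $\chi_{j_0}=1$. Condition on the past and on $j_*$. Put $\bar D=|D_{j_0}|+\varpi$ and $x_j=e^\top D_j$.

At an active time $j$ with $\chi_{j-1}=1$, write
$$x=x_{j-1},\qquad\gamma_j=\rho_j|\phi_j|,\qquad\omega_j=\gamma_j/|x|\le1/2 .$$
If $x=0$, nothing moves, and we set $\omega_j=1/2$. Either $\gamma_j\ge h\sqrt\delta/2$ or $\omega_j=1/2$. Hence
$$\gamma_j+\omega_j^2\gtrsim h,\qquad\gamma_j\sqrt h=|x|\omega_j\sqrt h\lesssim|x|(\gamma_j+\omega_j^2).\tag{A.2}$$
By (A.1) and (9),
$$D_j-D_{j-1}=\gamma_je_j\big(\varepsilon_j-\bar f_j(x+\zeta_j)\big),\tag{A.3}$$
where $\bar f_j$ and $\zeta_j$ are predictable, $\ell^{-8}\lesssim\bar f_j\lesssim1$, and $|\zeta_j|\le\eta r+|\bar\theta_t-\theta|\le2\ell^{-5}\sqrt h$.

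For $x\ne0$, write $x_j=x(1+X)$. Then $|X|\le1/2$. Given the past,
$$\mathbb EX\le-c\ell^{-8}\gamma_j+O(\omega_j\ell^{-5}\sqrt h),\qquad\mathbb EX^2\ge c\omega_j^2 .$$
For $q=1-1/\ell$, Taylor's formula gives $(1+X)^q\le1+qX-cX^2/\ell$. By Young's inequality, the error term in $\mathbb EX$ is absorbed by half of the $\omega_j^2/\ell$ term, at a cost $O(\ell^{-9}h)$. By (A.2), that cost is absorbed too. Therefore
$$\mathbb E(1+X)^q\le1-c\ell^{-8}(\gamma_j+\omega_j^2).$$

Thus $\Phi_j=\chi_jr(|x_j|/r)^q$ is a supermartingale with $\chi_j|x_j|\le\Phi_j\le r$. Since $(r/\varpi)^{1/\ell}\lesssim1$, we have $\Phi_{j_0}\lesssim\bar D$. It follows that
$$\mathbb E\sum_{j\text{ active}}\Phi_{j-1}(\gamma_j+\omega_j^2)\lesssim\ell^8\bar D,\qquad\mathbb E\max_j\Phi_j\lesssim\ell\bar D.\tag{A.4}$$
The second bound comes from integrating $\mathbb P\{\max_j\Phi_j>s\}\le\min\{1,\Phi_{j_0}/s\}$ over $0<s<r$.

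Call the round *complete* if it has $m$ active times. In that case, (A.2) also gives $\mathbb E\Phi_{j_1}\lesssim e^{-c\ell^2}\bar D$.

*Step 3: the orthogonal component.* Let $\perp$ denote the projection orthogonal to $e$, so that $|e_j^\perp|\le\eta$. By (A.2)–(A.4), the predictable increments of $D^\perp$ have expected total length $O(\eta\ell^8\bar D)$.

For the martingale increments, note that $\chi_{j-1}\gamma_j^2\le(\max_i\Phi_i)\Phi_{j-1}\omega_j^2$. Davis's inequality, the Cauchy–Schwarz inequality and (A.4) bound the expected maximum of their sum by $O(\eta\ell^{9/2}\bar D)$. Hence
$$\mathbb E\chi_j|D_j^\perp-D_{j_0}^\perp|\lesssim\bar D/\ell .$$
So $\mathbb E\chi_j|D_j|\lesssim\bar D$ throughout the round. If the round is complete, then
$$\mathbb E\chi_{j_1}|D_{j_1}|\le|D_{j_0}^\perp|+O(\bar D/\ell).$$

*Step 4: averaging over $j_*$.* Partition the unit sphere into $O(\eta^{1-n})$ cells of diameter at most $\eta$. A non-idle round is incomplete only if $j_*$ is among the last $m$ eligible times of the round whose directions lie in its cell. This has probability $O(m\eta^{1-n}/T)=O(\eta)$.

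Put $e=0$ and $D^\perp=D$ for an idle round. By Assumption 1,
$$\mathbb E(e^\top D_{j_0})^2\ge\frac1{M^2T}\sum_{j=j_0+1}^{j_0+T}\left((\phi_j^\top D_{j_0})^2-\frac\delta4|D_{j_0}|^2\right)\ge\frac\delta{4M^2}|D_{j_0}|^2 .$$
Hence $\mathbb E|D_{j_0}^\perp|\le(1-\delta/(8M^2))|D_{j_0}|$. Together with Step 3, this gives
$$\mathbb E\chi_{j_1}|D_{j_1}|\le(1-c)|D_{j_0}|+O(\varpi).$$
After $i$ rounds, therefore,
$$\mathbb E\chi|D|\le(1-c)^i|D_t|+O(\varpi).\tag{A.5}$$
With Step 3, this proves (b). For $i=\ell^2$, the right side is $O(\varpi)$. Markov's inequality, Step 1 and the arbitrariness of $A$ prove (a).

*Step 5: periodic inputs.* Let the period be $N_0$. For large $K$, every active time has $e_j=e$, every non-idle round is complete, and consecutive active times are at most $N_0$ apart. Thus $D^\perp$ is constant within a round, and
$$\mathbb E\chi_{j_1}|D_{j_1}|^2\le|D_{j_0}|^2+O(r^2e^{-c\ell^2}).$$
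It follows that $\mathbb E\chi|D|^2\le|D_t|^2+a^2$ at both ends of every round.

To prove (c), it now suffices to show that each round satisfies
$$\mathbb E\sum_{j\text{ active}}\chi_{j-1}x_{j-1}^2\lesssim\bar D/\sqrt h+T|D_{j_0}|^2.\tag{A.6}$$
Indeed, we can then sum over the rounds, using (A.5), $\ell^2\varpi\lesssim a$ and $\ell^2T\le L$.

At an active time with $\chi_{j-1}=1$, put $s=|x_{j-1}|$. Then $|x_j|=s+\gamma_jZ$ with $|Z|\le1$. Now $|\zeta_j|\le\ell^{-24}\sqrt h$, and (A.1) gives
$$\mathbb EZ\le-c\min\{1,s\}+O(\ell^{-24}\sqrt h).$$
Let $\Psi(s)=s+c_0s^3/h$ with $0<c_0\le1$. Since $\gamma_j\le\min\{Mh,s/2\}$,
$$\mathbb E\Psi(|x_j|)-\Psi(s)\le\gamma_j(1+3c_0s^2/h)\,\mathbb EZ+4Mc_0\gamma_js .$$
We have $(1+3c_0s^2/h)\min\{1,s\}\ge\sqrt{c_0}\,s$. So the last term is absorbed by half of the negative drift if $c_0$ is a small constant.

Moreover, $\gamma_j(1+s^2/h)\min\{1,s\}\gtrsim\sqrt h\,s^2$. If $\gamma_j=s/2$, this holds because $s\le2Mh$. Otherwise $\gamma_j\gtrsim h$, and it holds because $(h+s^2)\min\{1,s\}\ge\sqrt h\,s^2$. As $s^2/h\le\ell^{16}$, we conclude that
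$$\mathbb E\Psi(|x_j|)-\Psi(s)\le-c\sqrt h\,s^2+O(\ell^{-8}\gamma_j\sqrt h).$$
By (A.2) and (A.4), the error terms have expected sum $O(\bar D)$. Also $\Psi(|x_{j_0}|)\le\bar D+r|D_{j_0}|^2/h$, and $r/h^{3/2}\le T$. Multiplying by $\chi_{j-1}$ and summing gives (A.6). ∎

### Proof of Lemma 5

Put $\Delta_K=\max_{K\le t\le2K}|\bar\theta_t-\theta|$. Apply Azuma's maximal inequality to $S_t$, and a union bound with large $p$ to the remainder in Lemma 2. This gives $\|\Delta_K\|_p\lesssim K^{-1/2}$, and $\Delta_K=O(\sqrt{\ln\ln K/K})$ a.s.

In a near block, $|\tilde\theta_j|\le r+Mh+\Delta_K$. Apply Lemma A.1 from the end of the last near block of the stage, or from $K$ if there has been none. We obtain
$$\max_{K\le k\le2K}|\tilde\theta_k|\le|\tilde\theta_K|+Z_K,\qquad Z_K=O\big(r+\Delta_K+(1+\beta_K^2)W_K\big).\tag{A.7}$$
Let $\Omega_K=\{|\check\theta_K-\theta|\le1,\ \beta_K<K^\nu\}$. On this event, $\beta_K\ge4(1+|\tilde\theta_K|)/(\delta\underline f(|\theta|))$. The same argument then gives
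$$|\tilde\theta_{2K}|\le\tfrac12|\tilde\theta_K|+Z_K\quad\text{on }\Omega_K.\tag{A.8}$$
If every block of the stage is far, the terms $r$ and $\Delta_K$ can be dropped from $Z_K$.

(a) Since $\beta_K\le K^{1/10}$ and $r\lesssim\ln^8K$, iterating (A.7) gives $\|\tilde\theta_K\|_p\lesssim\ln^9K$ for every $p$. With Lemma 2, this shows that $\mathbb P(\Omega_K^c)=O(K^{-A})$ for every $A$, and that $\|\beta_K\|_p\lesssim1+\|\tilde\theta_K\|_p$. As $W_K$ is independent of $\beta_K$,
$$\|\tilde\theta_{2K}\|_p\le\tfrac12\|\tilde\theta_K\|_p+O\left(r+K^{-1/2}(1+\|\tilde\theta_K\|_{2p}^2)\right).$$
We also have $r_{K/2}\le\sqrt2\,r_K$. Inserting the logarithmic bound and iterating gives $\|\tilde\theta_K\|_p\lesssim r+K^{-1/3}$. Inserting this improved bound gives
$$\|(1+\beta_K^2)W_K\|_p\lesssim\ell^{16}K^{-1/2}\lesssim r,\qquad\|\tilde\theta_K\|_p\lesssim r.\tag{A.9}$$
Now (A.7) proves (a).

(b) Let $i_0=\lceil\ell/2\rceil$ and $K_0=2^{-i_0}K$. Every stage $K'\in[K_0,K]$ has $B_{K'}\gtrsim\sqrt B$, and $(K_0,2K]$ contains $O(\ell B^{1/3})$ blocks. Since $A$ is arbitrary, union bounds over these stages and blocks preserve probabilities of the form $O(B^{-A})$. In particular, we may assume that every $\Omega_{K'}$ occurs and that every $\Delta_{K'}$ is small enough for (9).

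Suppose that all blocks in $(K_0,K/2]$ are far. By (A.8) and (A.9), $|\tilde\theta_{K/2}|$ is then bounded by a random variable whose $L^p$ norm is
$$O\big(2^{-i_0/2}r+\ell^{16}K^{-1/2}\big)=O(B^{-1/5}\sqrt h).$$
By Markov's inequality with large $p$, the block starting at $K/2$ is near outside an event of probability $O(B^{-A})$. So, outside such an event, some block starting in $[K_0,K/2]$ is near.

By Lemma 4(a), a near block satisfying (9) ends with $|D_{t+L}|\le a$, except with probability $O(B^{-A})$. By (9), consecutive targets $\bar\theta_t$ differ by $o(\sqrt h)$, so the next block is near as well. Induction over the blocks proves (b).

(c) In Design II, $r\lesssim\sqrt{\ln\ln K/K}$. By (a) and the Borel–Cantelli lemma, almost surely $\tilde\theta_K\to0$ along powers of two and $\Omega_K$ holds eventually. Hence $\beta_K$ is bounded and $Z_K=O(\sqrt{\ln\ln K/K})$ a.s. Iterating (A.8) and then applying (A.7) proves (c). ∎
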